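\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Random Offsets and Altitude Control Beat the Weighted Median's Worst Case in Strategyproof UAV Placement with Path-Loss Exponent Above Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unmanned aerial vehicle (UAV) at altitude $z_0$ serves selfish users in a rectangle. Each user reports his location, and his cost is proportional to the $\alpha$-th power of his distance to the UAV. Xu, Duan and Li proved that the strategyproof weighted median has approximation ratio at most $2^{(3\alpha-4)/2}$, and the best known ratio is $2^{\alpha-1}$.
We design a randomized mechanism that keeps the altitude $z_0$, may hover outside the rectangle, and is strategyproof in expectation. Its ratio is at most $2^{\alpha/2}$ for $2\le\alpha\le5$, at most $1.151\cdot2^{\alpha/2}$ for $5<\alpha\le6$, and below $2^{\alpha-1}$ for every $\alpha>2$.
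If the UAV may instead climb above $z_0$, the same guarantees hold for a deterministic mechanism that stays over the rectangle. For $2\le\alpha\le5$ this is optimal among deterministic mechanisms when $z_0=0$, and in the limit of a large rectangle.
We also find the exact ratio of the weighted median at every altitude. Finally, we show that at fixed altitude $z_0=0$, no strategyproof mechanism that stays in the bounding box of the reports beats $2^{\alpha-1}$, even with randomization.
\end{abstract}

\section{Introduction}\label{s:intro}

A base station carried by an unmanned aerial vehicle (UAV) can move to wherever its users are, and its position decides how much transmit power each of them spends. If the UAV learns the users' locations from their own reports, a user may lie in order to draw it closer. Xu, Duan and Li \cite{XDL} formulated this conflict as the \emph{UAV placement game}. The users lie in a rectangle and the UAV hovers at altitude $z_0$. A user's cost is his weight times the $\alpha$-th power of his distance to the UAV, where the path-loss exponent $\alpha$ is between $2$ and $6$ in practice. Their main theorem \cite[Theorem 2]{XDL} states that the weighted median is strategyproof and has social cost at most $2^{(3\alpha-4)/2}$ times the optimum.

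The best guarantee known today is $2^{\alpha-1}$ \cite{CLW,Has}. At $z_0=0$ it is tight for the median, and no deterministic anonymous strategyproof mechanism on the plane does better \cite{GH}. A smaller ratio therefore calls for a different kind of mechanism.

A small example shows what is possible. Let $\alpha=4$ and $z_0=0$, and put two users of unit weight at $(0,0)$ and $(2,0)$. The midpoint has social cost $2$, while the median sits on one user and has social cost $16$. Now suppose that, for reports at distance $d$, the UAV goes to their midpoint with probability $3/4$. Otherwise it goes to a uniform point on the circle of radius $d/\sqrt2$ about the midpoint. If the second user reports $(b,0)$, his expected cost is $(2+(b-2)^2/2)^2$. This is smallest at the true value $b=2$, and the expected social cost is then $8$. We extend this example to any number of users, any weights, any altitude and any $\alpha\ge2$.

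Our contributions are the following.

\begin{itemize}
\item \emph{Mechanism design at a fixed altitude:}
Our main result, Theorem \ref{t:main} in Section \ref{s:fixed}, is a randomized mechanism that hovers at altitude $z_0$ and is strictly strategyproof in expectation. Its horizontal position is not confined to the rectangle. Its ratio is at most $2^{\alpha/2}$ for $2\le\alpha\le5$ and is below $2^{\alpha-1}$ for all $\alpha>2$. At $\alpha=4$ the ratios $16$ of \cite{XDL} and $8$ of \cite{CLW,Has} become $4$. At $\alpha=6$ the ratios $128$ and $32$ become less than $9.21$.

\item \emph{Tight analysis with an adjustable altitude:}
In Section \ref{s:adjust} the UAV may climb above $z_0$. We find the exact ratio, at $z_0=0$ and for every $\alpha\ge2$, of the weighted version of a deterministic mechanism from \cite{NPS}. The same upper bound holds for all $z_0$. We also prove a lower bound for all deterministic strategyproof mechanisms. The bounds meet at $2^{\alpha/2}$ for $2\le\alpha\le5$, when $z_0=0$ or the size of the rectangle tends to infinity.

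\item \emph{The weighted median and its limits:}
In Section \ref{s:median} we replace the bound of \cite[Theorem 2]{XDL}, in its unchanged model, by the exact ratio for every altitude and rectangle. For $2<\alpha\le4$ the two mechanisms above have a strictly smaller ratio at every altitude. We also prove that at fixed altitude $z_0=0$, beating $2^{\alpha-1}$ requires leaving the bounding box of the reports.
\end{itemize}

Section \ref{s:model} sets up the model. Sections \ref{s:median}, \ref{s:adjust} and \ref{s:fixed} treat Mechanisms \ref{m:median}, \ref{m:lift} and \ref{m:random} in turn, and Section \ref{s:conclusion} lists what remains open. The lemmas and the lower bounds are proved in the appendices.

\subsection{Related work}

Procaccia and Tennenholtz \cite{PT} began the study of approximate facility location without payments. With equal weights and $z_0=0$, our social cost is the $\alpha$-th power of the $L_\alpha$ norm of the distances, and we quote results on that norm in this scale. On the line, Feigenbaum, Sethuraman and Ye \cite{FSY} showed that the optimal deterministic ratio is $2^{\alpha-1}$. In the plane, Goel and Hann-Caruthers \cite{GH} proved that the coordinate-wise median is optimal among deterministic anonymous strategyproof mechanisms, and conjectured that its ratio is $2^{\alpha-1}$. Chan, Lin and Wang \cite{CLW} and Hastings \cite{Has} proved the conjecture. Our Theorem \ref{t:median} uses the pairing argument of \cite{CLW} and adds weights and altitude.

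Two randomized mechanisms are analyzed in \cite{CLW}, and neither improves on $2^{\alpha-1}$ in our game. The randomly rotated median selects the heavier of two almost equal clusters, so its ratio at $z_0=0$ remains $2^{\alpha-1}$. The equal mixture of the centroid and a random dictator \cite{FW} is strategyproof for expected distance, but not for expected power. Indeed, with users at $0$ and $1$ on a line, reporting $b$ costs the second user $\frac12|1-b/2|^\alpha+\frac14|1-b|^\alpha+\frac14$, which is decreasing at $b=1$.

The closest work lets the facility use one more dimension than the agents and minimizes the maximum distance. Gomes, Klumper, Sch\"afer and Schl\"oter \cite{GKSS} and Nguyen, Perotin and Simon \cite{NPS} obtain the tight ratio $\sqrt2$ for agents on a line, and the ratio $\sqrt3$ for agents in the plane. The rule that lifts the centroid by the standard deviation is due to \cite{NPS}, where it is shown to be truthful with ratio $2\sqrt{(n-1)/n}$ for the maximum distance. Mechanism \ref{m:lift} is this rule with weights and a minimum altitude. What we add is its sharp analysis for total power, a lower bound for that objective, and an exact simulation of the extra dimension by a lottery within the plane.

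We also borrow tools from probability. Reduction to two-point laws is a known route to sharp moment inequalities; see Pinelis \cite{Pin1,Pin2}. Our lottery uses the Student law, whose density has the form of the Poisson kernel in \cite{CS}. It also uses the self-decomposability of the inverse gamma law \cite{Hal}, which we obtain from Dufresne's identity \cite{Duf}.

\section{System Model and Problem Formulation}\label{s:model}

There are $n$ users in the rectangle $I^2=[0,2A]\times[0,2B]$, where $A,B>0$. User $i$ has a private location $p_i\in I^2$ and a public weight $w_i>0$, and we normalize $\sum_iw_i=1$. We write $\mathbf p=(p_1,\dots,p_n)$. The exponent $\alpha\ge2$ and the altitude $z_0\ge0$ are public. Throughout,
\[
r=\frac\alpha2,\qquad R=\sqrt{A^2+B^2},\qquad \beta=\frac{R^2}{R^2+z_0^2}\in(0,1].
\]
If the UAV hovers at altitude $z$ above the point $u\in\mathbb R^2$, the cost of user $i$ and the social cost are
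\[
c_i((u,z),p_i)=w_i\big(\|p_i-u\|^2+z^2\big)^{r},\qquad
SC((u,z),\mathbf p)=\sum_{i=1}^nc_i((u,z),p_i).
\]

A mechanism $f$ maps the reports to a possibly random position $(u,z)$ with $z\ge z_0$. It has \emph{fixed altitude} if $z=z_0$ always. The mechanisms of \cite{XDL} are deterministic, have fixed altitude and satisfy $u\in I^2$. In all cases we compare with their benchmark
\[
OPT(\mathbf p)=\min_{u\in I^2}SC((u,z_0),\mathbf p).
\]
This minimum does not change if we allow $u\notin I^2$ or $z>z_0$.

\begin{definition}
A mechanism $f$ is strategyproof if, for every profile $\mathbf p$, user $i$ and report $p_i'\in I^2$,
\[
\E\,c_i(f(\mathbf p),p_i)\le\E\,c_i(f(p_i',\mathbf p_{-i}),p_i).
\]
It is strictly strategyproof if the inequality is strict whenever $p_i'\ne p_i$.
\end{definition}

For randomized mechanisms this is strategyproofness in expectation. Given $\alpha$, $z_0$ and $I^2$, the \emph{approximation ratio} of $f$ is the smallest $\gamma$ such that $\E\,SC(f(\mathbf p),\mathbf p)\le\gamma\,OPT(\mathbf p)$ for all numbers of users, weights and profiles.

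Our guarantees use the constant
\begin{equation}\label{e:rho}
\rho(\alpha)=\sup_{0<q<1}\Big(q^{r-1}+(1-q)^{r-1}\Big)\Big(q^{\frac1{\alpha-1}}+(1-q)^{\frac1{\alpha-1}}\Big)^{\alpha-1}.
\end{equation}
Lemma \ref{l:rho} in Appendix \ref{a:rho} shows that
\begin{equation}\label{e:values}
\begin{aligned}
\rho(\alpha)&=2^{\alpha/2}&&\text{for }2\le\alpha\le5,\\
\rho(\alpha)&\le1.151^{\alpha-5}\,2^{\alpha/2}&&\text{for }5\le\alpha\le6,\\
\rho(\alpha)&\le2^{\alpha-2}&&\text{for }\alpha\ge4.
\end{aligned}
\end{equation}
In particular, $\rho(\alpha)<2^{\alpha-1}$ for every $\alpha>2$.

\section{UAV Placement Game within the Users' Bounding Box}\label{s:median}

The \emph{bounding box} of a profile is the smallest axis-parallel rectangle, possibly degenerate, that contains all reports. This section studies fixed-altitude mechanisms that stay in this box.

\subsection{Exact analysis of the weighted median}

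\begin{mechanism}[\cite{XDL}]\label{m:median}
In each coordinate, take the smallest value $t$ such that the users whose coordinate is at most $t$ have total weight at least $1/2$. Hover above the resulting point at altitude $z_0$.
\end{mechanism}

This mechanism is strategyproof \cite{XDL}.

\begin{theorem}\label{t:median}
For every $\alpha\ge2$ and $z_0\ge0$, the approximation ratio of Mechanism \ref{m:median} is exactly
\[
\tfrac12\big((1+3\beta)^{\alpha/2}+(1-\beta)^{\alpha/2}\big).
\]
This equals $2^{\alpha-1}$ if $z_0=0$ and is smaller if $z_0>0$.
\end{theorem}

\begin{proof}
Move the origin to the weighted median. In each coordinate, at most half of the weight is strictly positive and at most half is strictly negative. Splitting a user into co-located parts changes no social cost. We can therefore assign signs to the zero coordinates so that, in each coordinate, both signs carry weight $1/2$.

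The sign classes $(+,+)$ and $(-,-)$ then have equal weight, and so do $(+,-)$ and $(-,+)$. After further splitting, the users form pairs of equal weight whose locations $p,p'$ satisfy $\langle p,p'\rangle\le0$.

Fix a pair, let $d=\|p-p'\|\le2R$, and let $\phi(t)=(t+z_0^2)^r$. We have $\|p\|^2+\|p'\|^2\le d^2$, and $\|p-u\|^2+\|p'-u\|^2\ge d^2/2$ for every $u$. Since $\phi$ is convex and increasing,
\[
\phi(\|p\|^2)+\phi(\|p'\|^2)\le\phi(d^2)+\phi(0),\qquad
\phi(\|p-u\|^2)+\phi(\|p'-u\|^2)\ge2\phi(d^2/4).
\]
If $d=z_0=0$, the pair pays nothing under the mechanism. Otherwise put $b=d^2/(d^2+4z_0^2)\le\beta$. Then
\[
\frac{\phi(d^2)+\phi(0)}{2\phi(d^2/4)}=\frac{(1+3b)^r+(1-b)^r}{2},
\]
which is strictly increasing in $b\in[0,1]$. Summing over the pairs gives the upper bound. Two users of equal weight at $(0,0)$ and $(2A,2B)$ attain it.
\end{proof}

\subsection{Lower bound for randomized mechanisms}

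At $z_0=0$, no lottery over the bounding box improves on the median.

\begin{theorem}\label{t:box}
Let $\alpha\ge2$ and $z_0=0$. Every strategyproof fixed-altitude mechanism, deterministic or randomized, whose output lies in the bounding box of the reports has approximation ratio at least $2^{\alpha-1}$.
\end{theorem}

We prove Theorem \ref{t:box} in Appendix \ref{a:box}. The next two sections leave the box, first vertically and then horizontally.

\section{UAV Placement Game with Adjustable Altitude}\label{s:adjust}

Here $z_0$ is the lowest permitted altitude, and the UAV may climb above it. Denote the weighted mean and variance of the reports by
\[
\mu=\sum_{j=1}^nw_jp_j,\qquad \sigma^2=\sum_{j=1}^nw_j\|p_j-\mu\|^2 .
\]

\subsection{Design and analysis of the deterministic mechanism}

\begin{mechanism}[weighted version of the rule in \cite{NPS}]\label{m:lift}
Hover above $\mu$ at altitude $\sqrt{z_0^2+\sigma^2}$.
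\end{mechanism}

The mechanism stays over $I^2$, takes $O(n)$ time and does not use $\alpha$.

\begin{theorem}\label{t:lift}
For every $\alpha\ge2$ and $z_0\ge0$, Mechanism \ref{m:lift} is strictly strategyproof and has approximation ratio at most $\rho(\alpha)$, with equality if $z_0=0$. For $2\le\alpha\le4$ and every $z_0\ge0$, its ratio is exactly $(1+\beta)^{\alpha/2}$.
\end{theorem}

\begin{proof}
We start with strategyproofness. The squared distance from a ground point $v$ to the UAV is
\begin{equation}\label{e:dist}
\|v-\mu\|^2+\sigma^2+z_0^2=z_0^2+\sum_{j=1}^nw_j\|v-p_j\|^2.
\end{equation}
Take $v=p_i$. If user $i$ reports $p_i'$, his squared distance grows by exactly $w_i\|p_i-p_i'\|^2$. Hence every misreport strictly raises his cost.

We turn to the ratio. Let $P$ equal $p_i$ with probability $w_i$, let $u^*$ attain $OPT$, and set
\[
D=\|P-\mu\|^2+\sigma^2+z_0^2,\qquad U=\|P-u^*\|^2+z_0^2.
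\]
Then $SC=\E D^r$ and $OPT=\E U^r$. We may assume $SC>0$.

\emph{Case $2\le\alpha\le4$.} Put $X=P-u^*$. Expanding the squares gives
\[
D=U+\E\|X\|^2-2\langle X,\E X\rangle.
\]
Let $g=(D/SC^{1/r})^{r-1}$, with $g=1$ if $r=1$. Then $\E[gD]=SC^{1/r}$, and H\"older's inequality gives $\E[gU]\le OPT^{1/r}$. Since $2(r-1)\le r$, Jensen's inequality gives $\E g^2\le1$. By $-4\langle a,b\rangle\le\|a-b\|^2$ and the Cauchy--Schwarz inequality,
\[
-2\langle\E[gX],\E X\rangle
\le\tfrac12\big\|\E[(g-1)X]\big\|^2
\le\tfrac12\,\E(g-1)^2\;\E\|X\|^2
\le(1-\E g)\,\E\|X\|^2 .
\]
Consequently
\[
SC^{1/r}=\E[gU]+\E g\;\E\|X\|^2-2\langle\E[gX],\E X\rangle
\le OPT^{1/r}+\E\|X\|^2\le2\,OPT^{1/r}-z_0^2,
\]
where the last step uses $\E\|X\|^2+z_0^2=\E U\le OPT^{1/r}$.

Hovering above the center of $I^2$ shows that $OPT^{1/r}\le R^2+z_0^2$, so $z_0^2\ge(1-\beta)\,OPT^{1/r}$. Therefore
\[
SC\le(1+\beta)^r\,OPT\le2^r\,OPT=\rho(\alpha)\,OPT .
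\]
Two users of equal weight at opposite corners have $SC=(2R^2+z_0^2)^r$ and $OPT=(R^2+z_0^2)^r$. Thus the ratio $(1+\beta)^r$ is attained.

\emph{Case $\alpha\ge4$.} Let $\zeta$ be a uniform random sign independent of $P$, and put $X=(P-u^*,\zeta z_0)\in\mathbb R^3$. Then $\|X\|^2=U$ and
\[
\|X-\E X\|^2+\E\|X-\E X\|^2=D+z_0^2\ge D.
\]
Lemma \ref{l:moment} in Appendix \ref{a:moment} now gives $SC\le\rho(\alpha)\,OPT$.

Finally, let $z_0=0$ and take two users at distinct points with weights $q$ and $1-q$. By (\ref{e:two}) in Appendix \ref{a:moment}, $SC/OPT$ equals the expression under the supremum in (\ref{e:rho}). So no constant smaller than $\rho(\alpha)$ is valid.
\end{proof}

\subsection{Lower bound for deterministic mechanisms}

The next bound allows any horizontal position and any altitude $z\ge z_0$. It assumes neither anonymity nor continuity nor invariance.

\begin{theorem}\label{t:lower}
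Let $\alpha\ge2$. The approximation ratio $\gamma$ of every deterministic strategyproof mechanism satisfies
\begin{equation}\label{e:lower}
\gamma\ge\left(\frac{1-\epsilon}{1+\epsilon}\cdot\frac{2\epsilon^2R^2+z_0^2}{\epsilon^2R^2+z_0^2}\right)^{\alpha/2}\qquad\text{for all }\epsilon\in(0,1).
\end{equation}
In particular, $\gamma\ge2^{\alpha/2}$ if $z_0=0$, and $\gamma\ge2^{\alpha/2}-o(1)$ as $z_0/R\to0$. For $\alpha=2$ the same holds for randomized mechanisms.
\end{theorem}

We prove Theorem \ref{t:lower} in Appendix \ref{a:lower}. Suppose that $z_0=0$, or pass to the limit $z_0/R\to0$. By (\ref{e:values}), Mechanism \ref{m:lift} is then an optimal deterministic mechanism for $2\le\alpha\le5$. It is within a factor $1.151$ of optimal for $5<\alpha\le6$.

\section{UAV Placement Game with Fixed Altitude}\label{s:fixed}

We now return to the fixed altitude of \cite{XDL}. We replace the climb in Mechanism \ref{m:lift} by a random horizontal offset that gives every ground point exactly the same expected cost. This preserves both the incentives and the social cost.

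\subsection{Design and analysis of the randomized mechanism}

\begin{mechanism}\label{m:random}
If $\sigma=0$, hover at $(\mu,z_0)$. Otherwise let $z=\sqrt{z_0^2+\sigma^2}$. Take a standard one-dimensional Brownian motion $(W_t)$ and an independent standard Gaussian vector $\xi\in\mathbb R^2$, and set
\[
h_t=z\,e^{W_t-(r+1)t},\qquad \tau=\inf\{t\ge0:h_t=z_0\},\qquad T=\int_0^\tau h_t^2\,dt,
\]
where $\tau=\infty$ if $z_0=0$. Hover at $(\mu+\sqrt T\,\xi,\;z_0)$.
\end{mechanism}

The Brownian motion serves only to specify the law of $T$. We use the following identity of Dufresne \cite{Duf}. For every $\nu>0$,
\begin{equation}\label{e:duf}
\int_0^\infty e^{2(W_t-\nu t)}\,dt\quad\text{has the same law as}\quad\frac1{2G_\nu},
\end{equation}
where $G_\nu$ has density proportional to $s^{\nu-1}e^{-s}$ on $(0,\infty)$. In particular, $T$ is finite almost surely.

\begin{theorem}\label{t:main}
For every $\alpha\ge2$ and $z_0\ge0$, the fixed-altitude Mechanism \ref{m:random}, whose horizontal position ranges over $\mathbb R^2$, is strictly strategyproof in expectation. Its approximation ratio is at most $\rho(\alpha)$, with equality if $z_0=0$. In particular, the ratio is
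\begin{itemize}
\item at most $2^{\alpha/2}$ for $2\le\alpha\le5$;
\item at most $1.151^{\alpha-5}\,2^{\alpha/2}$ for $5\le\alpha\le6$;
\item less than $2^{\alpha-1}$ for every $\alpha>2$.
\end{itemize}
For $2\le\alpha\le4$ and every $z_0\ge0$, the ratio is exactly $(1+\beta)^{\alpha/2}$.
\end{theorem}

\begin{proof}
If $\sigma=0$, Mechanisms \ref{m:lift} and \ref{m:random} coincide. For $\sigma>0$ we show that
\begin{equation}\label{e:simulate}
\E\big(\|v-\sqrt T\xi\|^2+z_0^2\big)^r=\big(\|v\|^2+z^2\big)^r\qquad\text{for every }v\in\mathbb R^2.
\end{equation}
Take $v$ to be a user's true location minus the mean of the reports. Then (\ref{e:simulate}) says that his expected cost equals his cost under Mechanism \ref{m:lift}, whatever the reports are. All claims then follow from Theorem \ref{t:lift} and (\ref{e:values}).

\emph{Step 1: replacing the whole altitude by an offset.} Let $J=\int_0^\infty e^{2(W_t-(r+1)t)}dt$. We claim that
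\begin{equation}\label{e:student}
\E\|v-a\sqrt J\,\xi\|^\alpha=(\|v\|^2+a^2)^r\qquad\text{for all }v\in\mathbb R^2,\ a\ge0.
\end{equation}
Identify $\mathbb R^2$ with $\mathbb C$, and let $\eta$ be an independent copy of $\xi$. The complex Gaussian $v\eta-a\xi$ has the same law as $\sqrt{|v|^2+a^2}\,\eta$. Given $\eta$, rotation invariance shows that $\xi/\eta$ has the same law as $\xi/|\eta|$. Hence
\[
(|v|^2+a^2)^r=\frac{\E|v\eta-a\xi|^\alpha}{\E|\eta|^\alpha}
=\E\left[\frac{|\eta|^\alpha}{\E|\eta|^\alpha}\,\Big|v-\frac{a\,\xi}{|\eta|}\Big|^\alpha\right].
\]
The variable $|\eta|^2/2$ has density $e^{-s}$, and the weight $|\eta|^\alpha/\E|\eta|^\alpha$ turns this into the density of $G_{r+1}$. Under this weight, $1/|\eta|^2$ has the law of $J$ by (\ref{e:duf}), and $\xi$ remains an independent standard Gaussian. This proves (\ref{e:student}).

If $z_0=0$, then $T=z^2J$, and (\ref{e:simulate}) is (\ref{e:student}) with $a=z$.

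\emph{Step 2: keeping the altitude $z_0>0$.} The process $h_t$ is continuous, starts at $z>z_0$ and tends to $0$ almost surely. So $\tau$ is almost surely finite and $h_\tau=z_0$. By the strong Markov property,
\begin{equation}\label{e:split}
z^2J=\int_0^\tau h_t^2\,dt+\int_\tau^\infty h_t^2\,dt=T+z_0^2J',
\end{equation}
where $J'$ has the law of $J$ and is independent of $(T,\xi)$.

Let $\xi'$ be a further independent standard Gaussian vector. Apply (\ref{e:student}) with $a=z_0$, conditionally on $(T,\xi)$. This gives
\[
\E\big(\|v-\sqrt T\xi\|^2+z_0^2\big)^r=\E\big\|v-\sqrt T\xi-z_0\sqrt{J'}\xi'\big\|^\alpha .
\]
Given $(T,J')$, the vector $\sqrt T\xi+z_0\sqrt{J'}\xi'$ is a centered isotropic Gaussian with variance $T+z_0^2J'=z^2J$ in each coordinate. So the right side equals $\E\|v-z\sqrt J\xi\|^\alpha$, which is $(\|v\|^2+z^2)^r$ by (\ref{e:student}). This proves (\ref{e:simulate}).
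\end{proof}

The offset is unbounded, but small on average. By (\ref{e:duf}) we have $\E J=1/\alpha$, so $\E T=(z^2-z_0^2)\E J=\sigma^2/\alpha$. The mean squared offset is thus $2\sigma^2/\alpha$, which is at most the users' own variance. For $z_0=0$ the offset is the scaled Student vector $\sigma\xi/\sqrt{2G_{r+1}}$.

For $\alpha=4$ a bounded offset $Z$ does the same job. With probability $\sigma^2/(4z^2)$, let $Z$ be uniform on the circle of radius $\sqrt2\,z$, and otherwise let $Z=0$. Then $\E\|Z\|^2=\sigma^2/2$ and $\E\|Z\|^4=\sigma^2z^2$. By rotation invariance,
\[
\E\big(\|v-Z\|^2+z_0^2\big)^2=(\|v\|^2+z_0^2)^2+(4\|v\|^2+2z_0^2)\,\E\|Z\|^2+\E\|Z\|^4=(\|v\|^2+z^2)^2 .
\]
This is the lottery of the example in Section \ref{s:intro}.

\subsection{Numerical comparison of Mechanisms \ref{m:median}--\ref{m:random}}

Table \ref{tab} evaluates the bounds at $z_0=0$, the worst altitude for all three mechanisms.

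\begin{table}[h]
\centering
\caption{Approximation ratios at $z_0=0$, rounded to two decimals.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Path-loss exponent $\alpha$&2&3&4&5&6\\
\hline
Mechanism \ref{m:median}, bound of \cite{XDL}&2&5.66&16&45.25&128\\
Mechanism \ref{m:median}, exact ratio \cite{CLW,Has}&2&4&8&16&32\\
Mechanisms \ref{m:lift} and \ref{m:random}&2&2.83&4&5.66&$<9.21$\\
Deterministic lower bound (Theorem \ref{t:lower})&2&2.83&4&5.66&8\\
\hline
\end{tabular}
\end{table}

For $2<\alpha\le4$ the improvement holds at every altitude and in every rectangle, since strict convexity gives
\[
(1+\beta)^r<\tfrac12\big((1+3\beta)^r+(1-\beta)^r\big).
\]
For example, with $\alpha=4$ and $z_0=R$ the ratio falls from $3.25$ to $2.25$. These comparisons concern the worst case. On a profile whose median is close to the optimal point, Mechanism \ref{m:median} can be cheaper.

\section{Conclusions}\label{s:conclusion}

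We lowered the worst-case ratio in the UAV placement game from $2^{\alpha-1}$ to $\rho(\alpha)$ for every $\alpha>2$, where $\rho(\alpha)=2^{\alpha/2}$ up to $\alpha=5$. This can be done at the prescribed altitude by a random offset that may leave the rectangle, or deterministically by climbing. We also found the exact ratio of the weighted median at every altitude.

Three questions remain open. For deterministic mechanisms with adjustable altitude, $z_0=0$ and $5<\alpha\le6$, our upper and lower bounds differ by a factor of at most $1.151$. For $\alpha>2$ we do not know whether Mechanism \ref{m:random} is optimal among randomized mechanisms. Finally, Theorem \ref{t:box} does not cover fixed-altitude lotteries that leave the bounding box but stay in $I^2$, and we do not know their best ratio.

\appendices

\section{Lemma \ref{l:moment} and its proof}\label{a:moment}

\begin{lemma}\label{l:moment}
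Let $\alpha\ge4$, and let $X$ be a finitely supported random vector in a Euclidean space. Then
\[
\E\big(\|X-\E X\|^2+\E\|X-\E X\|^2\big)^{r}\le\rho(\alpha)\,\E\|X\|^\alpha .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two points on a line.} Let $X$ take two real values at distance $d$, with probabilities $q$ and $1-q$. Its variance is $q(1-q)d^2$. So $(X-\E X)^2+\operatorname{Var}X$ equals $(1-q)d^2$ at the first value and $qd^2$ at the second.

Put $a=q^{1/(\alpha-1)}$ and $b=(1-q)^{1/(\alpha-1)}$. The convex function $c\mapsto\E|X-c|^\alpha$ is minimized between the two values, at distance $db/(a+b)$ from the first. Therefore
\begin{equation}\label{e:two}
\begin{aligned}
\E\big((X-\E X)^2+\operatorname{Var}X\big)^r&=d^\alpha q(1-q)\big(q^{r-1}+(1-q)^{r-1}\big),\\
\min_c\E|X-c|^\alpha&=d^\alpha q(1-q)\,(a+b)^{1-\alpha}.
\end{aligned}
\end{equation}
The quotient is the expression in (\ref{e:rho}), so the lemma holds for $X$. It also holds trivially for constant $X$.

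\emph{Step 2: any real $X$.} Write $X=m+V$ with $m=\E X$, and let $s=\E V^2$. We decompose the law of $V$ into nested laws of mean zero.

As long as the remaining measure has mass away from $0$, let $-a_k<0<b_k$ be its extreme atoms. Subtract the largest multiple of the mean-zero law on $\{-a_k,b_k\}$ that leaves a nonnegative measure. This removes an atom and keeps the first moment zero, so the process ends. Any mass left at $0$ forms a last component, with $a_k=b_k=0$.

We thus obtain a random index $K$ such that, given $K=k$, the variable $V$ has mean zero and takes values in $\{-a_k,b_k\}$. The intervals $[-a_k,b_k]$ shrink as $k$ grows.

For every convex $\psi$, the sequence $\E[\psi(V)\mid K=k]$ is nonincreasing. To see this, let $\lambda$ be the affine function that agrees with $\psi$ at $-a_k$ and $b_k$. Then $\psi\le\lambda$ on $[-a_k,b_k]$, and so
\[
\E[\psi(V)\mid K=k+1]\le\lambda(0)=\E[\psi(V)\mid K=k].
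\]
Both $v^2$ and $(v^2+s)^{r-1}$ are convex in $v$, because $r\ge2$. Hence
\[
s_k=\E[V^2\mid K=k]\qquad\text{and}\qquad t_k=\E[(V^2+s)^{r-1}\mid K=k]
\]
are both nonincreasing in $k$. With an independent copy $K'$ of $K$, it follows that
\[
\E[t_K(s_K-s)]=\tfrac12\,\E[(t_K-t_{K'})(s_K-s_{K'})]\ge0 .
\]
The tangent-line inequality for $x\mapsto x^r$ now gives
\[
\E(V^2+s_K)^r\ge\E(V^2+s)^r+r\,\E[t_K(s_K-s)]\ge\E(V^2+s)^r .
\]
Given $K=k$, the variable $X$ takes at most two values and has mean $m$ and variance $s_k$. Applying Step 1 conditionally gives $\E(V^2+s_K)^r\le\rho(\alpha)\,\E|X|^\alpha$. This proves the lemma for real $X$.

\emph{Step 3: vectors.} Write $\E X=me$, where $e$ is a unit vector and $m\ge0$. Since $|\langle X,e\rangle|\le\|X\|$, there is a real random variable $Y\in\{-\|X\|,\|X\|\}$ with $\E[Y\mid X]=\langle X,e\rangle$. Then $\E Y=m$ and
\[
\|X-\E X\|^2+\E\|X-\E X\|^2
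=\|X\|^2-2m\langle X,e\rangle+\E\|X\|^2
=\E\big[(Y-m)^2+\operatorname{Var}Y\,\big|\,X\big].
\]
By the conditional Jensen inequality and Step 2, the $r$-th moment of the left side is at most $\rho(\alpha)\,\E|Y|^\alpha=\rho(\alpha)\,\E\|X\|^\alpha$.
\end{proof}

\section{Lemma \ref{l:rho} and its proof}\label{a:rho}

\begin{lemma}\label{l:rho}
The constant $\rho(\alpha)$ satisfies (\ref{e:values}). Moreover, $\rho(\alpha)>2^{\alpha/2}$ for $\alpha>5$.
\end{lemma}

\begin{proof}
If $\alpha\ge4$, the first factor in (\ref{e:rho}) is at most $1$. The second is at most $2^{\alpha-2}$ by concavity. This gives the last line of (\ref{e:values}).

Now substitute $q=e^t/(2\cosh t)$, so that $q^a+(1-q)^a=2\cosh(at)/(2\cosh t)^a$. By symmetry we may take $t\ge0$. With $\ell=\ln\cosh$ we obtain $\rho(\alpha)=2^r\sup_{t\ge0}e^{L(\alpha,t)}$, where
\[
L(\alpha,t)=\ell\big((r-1)t\big)+(\alpha-1)\,\ell\Big(\frac t{\alpha-1}\Big)-r\,\ell(t),\qquad L(\alpha,0)=0.
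\]
Define
\[
\theta=\frac1r\Big((r-1)^2+\frac1{\alpha-1}\Big)=1+\frac{(r-1)(\alpha-5)}{\alpha-1}.
\]
The function $\tanh$ is concave on $[0,\infty)$. Jensen's inequality with weights $(r-1)/r$ and $1/r$ gives
\[
\frac{\partial L}{\partial t}=(r-1)\tanh\big((r-1)t\big)+\tanh\frac t{\alpha-1}-r\tanh t
\le r\big(\tanh(\theta t)-\tanh t\big).
\]
For $2\le\alpha\le5$ we have $\theta\le1$, so $L\le0$ and $\rho(\alpha)=2^r$. For $\alpha>5$ we have $\theta>1$, so $L=\frac r2(\theta-1)t^2+O(t^4)$ is positive for small $t>0$.

Next let $\alpha=6$ and $y=\cosh t$. Comparing power series shows that $\cosh(at)\le1+a^2(y-1)$ for $0\le a\le1$. Hence
\[
\cosh^5\frac t5=\frac1{16}\Big(\cosh t+5\cosh\frac{3t}5+10\cosh\frac t5\Big)\le1+\frac{y-1}5 .
\]
With $v=1/y\in(0,1]$ this yields
\[
e^{L(6,t)}=\frac{(2y^2-1)\cosh^5(t/5)}{y^3}\le\frac{(2-v^2)(1+4v)}5 .
\]
The right side is concave on $[0,1]$. Its maximum is at $v=(\sqrt{97}-1)/12$ and equals $1.1503\ldots<1.151$.

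Finally, $L(\alpha,t)$ is convex in $\alpha$. Its first term is a convex function of an affine function, its second is the perspective of the convex function $\ell$, and its third is linear. For $5\le\alpha\le6$ we conclude that
\[
L(\alpha,t)\le(6-\alpha)L(5,t)+(\alpha-5)L(6,t)\le(\alpha-5)\ln1.151 .\qedhere
\]
\end{proof}

\section{Lemma \ref{l:grid} and its proof}\label{a:grid}

Both lower bounds place two users of equal weight on equally spaced collinear points, labeled $0,1,\dots,M$. Suppose that user $1$ reports $i$ and user $2$ reports $j\ge i$. Let $C_{ij}(t)\ge0$ measure the resulting loss of a user located at $t$; the two proofs use different measures. Put
\[
F_{ij}=C_{ij}(i)+C_{ij}(j),\qquad S_k=\sum_{i=0}^{M-k}F_{i,i+k},
\]
and, for $i<j$,
\[
\Delta_{ij}=F_{ij}-C_{ij}(i+1)-C_{ij}(j-1).
\]

\begin{lemma}\label{l:grid}
Suppose that neither user gains by reporting one step outwards, that is,
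\[
C_{i+1,j}(i+1)\le C_{ij}(i+1)\quad\text{and}\quad C_{i,j-1}(j-1)\le C_{ij}(j-1)\qquad\text{for all }i<j.
\]
If $1\le m\le M$ and $F_{ij}\le\Lambda$ whenever $j-i\le m$, then
\[
S_m\ge S_0+\sum_{k=1}^m\sum_{i=0}^{M-k}\Delta_{i,i+k}-2m\Lambda .
\]
\end{lemma}

\begin{proof}
By assumption, $F_{ij}-\Delta_{ij}\ge C_{i+1,j}(i+1)+C_{i,j-1}(j-1)$. Sum this over all pairs with $j-i=k$. The right side contains every term of $S_{k-1}$ except $C_{0,k-1}(0)$ and $C_{M-k+1,M}(M)$, and each of these is at most $\Lambda$. Hence
\[
S_k\ge S_{k-1}+\sum_{i=0}^{M-k}\Delta_{i,i+k}-2\Lambda.
\]
Summing over $k=1,\dots,m$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{t:box}}\label{a:box}

\begin{proof}
For $\lambda\in[0,1]$ write $e_a(\lambda)=\lambda^a+(1-\lambda)^a$. Then $e_\alpha\in[2^{1-\alpha},1]$, and monotonicity of $\ell_p$ norms gives $e_{\alpha-1}\ge e_\alpha^{(\alpha-1)/\alpha}$. On $[2^{1-\alpha},1]$, the concave function $x^{(\alpha-1)/\alpha}$ lies above its chord. This chord passes through $(1,1)$ and has slope in $(0,1)$. So there is $\kappa\in(0,1)$, depending only on $\alpha$, such that
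\begin{equation}\label{e:kappa}
e_{\alpha-1}(\lambda)\ge\kappa+(1-\kappa)\,e_\alpha(\lambda)\qquad\text{for all }\lambda\in[0,1].
\end{equation}

Place the grid of Appendix \ref{a:grid} on the bottom edge of $I^2$, and use its spacing $2A/M$ as the unit of length. For reports $i\le j$, the output is a random point $Y\in[i,j]$ of this edge. Let $C_{ij}(t)=\E|t-Y|^\alpha$. Strategyproofness gives the first hypothesis of Lemma \ref{l:grid}.

Let $k=j-i\ge1$ and $\lambda=(Y-i)/k$. Then $F_{ij}=k^\alpha\,\E e_\alpha(\lambda)\le k^\alpha$, while $F_{ii}=0$. So we may take $\Lambda=m^\alpha$. For $0\le y\le k$, Taylor's theorem gives
\[
y^\alpha-|y-1|^\alpha\ge\alpha y^{\alpha-1}-\tfrac12\alpha^2k^{\alpha-2}.
\]
Apply this to $y=Y-i$ and to $y=j-Y$, take expectations, and use (\ref{e:kappa}). We get
\[
\Delta_{ij}\ge\alpha k^{\alpha-1}\Big(\kappa+(1-\kappa)\frac{F_{ij}}{k^\alpha}\Big)-\alpha^2k^{\alpha-2}.
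\]

For $k\ge1$ let $f_k=\liminf_{M\to\infty}S_k/(Mk^\alpha)\in[0,1]$. Divide the conclusion of Lemma \ref{l:grid} by $M$, and let $M\to\infty$ with $m$ fixed. This gives
\[
m^\alpha f_m\ge\sum_{k=1}^m\Big(\alpha k^{\alpha-1}\big(\kappa+(1-\kappa)f_k\big)-\alpha^2k^{\alpha-2}\Big).
\]
Let $f_*=\liminf_{k\to\infty}f_k$. Divide by $m^\alpha$ and let $m\to\infty$. Since $m^{-\alpha}\sum_{k\le m}\alpha k^{\alpha-1}\to1$, we obtain $f_*\ge\kappa+(1-\kappa)f_*$, and hence $f_*=1$.

On the other hand, if the ratio is $\gamma$, comparison with the midpoint gives $F_{ij}\le2\gamma(k/2)^\alpha$. Thus $1=f_*\le\gamma\,2^{1-\alpha}$.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}

\begin{proof}
We may assume that $\gamma$ is finite. Place the grid of Appendix \ref{a:grid} on a diagonal of $I^2$, with spacing $\delta=2R/M$. Let $C_{ij}(t)$ be the squared distance from grid point $t$ to the UAV under the reports $i,j$. A user's cost is strictly increasing in this quantity, so the first hypothesis of Lemma \ref{l:grid} holds.

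Projecting the UAV onto the line of the grid, we can write $C_{ij}(t)=\delta^2(t-y)^2+h$ for some real $y$ and some $h\ge z_0^2$. Whatever $y$ and $h$ are,
\begin{equation}\label{e:delta}
\Delta_{ij}=2\delta^2(j-i-1)\qquad\text{and}\qquad F_{ii}\ge2z_0^2 .
\end{equation}
The power mean inequality and comparison with the midpoint give
\[
\frac{F_{ij}}2\le\Big(\frac{C_{ij}(i)^r+C_{ij}(j)^r}2\Big)^{1/r}\le\gamma^{1/r}\Big(\frac{(j-i)^2\delta^2}4+z_0^2\Big).
\]
So we may take $\Lambda=2\gamma^{1/r}(m^2\delta^2/4+z_0^2)$, and then $S_m\le(M-m+1)\Lambda$. For each $k\le m$ there are at least $M-m+1$ pairs with $j-i=k$. Lemma \ref{l:grid} and (\ref{e:delta}) therefore yield
\[
(M+m+1)\,\Lambda\ge(M-m+1)\big(m(m-1)\delta^2+2z_0^2\big).
\]
Take $m=\lceil\epsilon M\rceil$, divide by $M$ and let $M\to\infty$. Since $m\delta\to2\epsilon R$, we obtain
\[
(1+\epsilon)\,\gamma^{1/r}\,(\epsilon^2R^2+z_0^2)\ge(1-\epsilon)(2\epsilon^2R^2+z_0^2),
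\]
which is (\ref{e:lower}).

If $z_0=0$, let $\epsilon\to0$ to get $\gamma\ge2^r$. If $0<z_0<R$, choose $\epsilon=(z_0/R)^{2/3}$. Then $\gamma^{1/r}\ge(1-\epsilon)(2+\epsilon)/(1+\epsilon)^2$, which tends to $2$ as $z_0/R\to0$.

For a randomized mechanism and $\alpha=2$, let $C_{ij}(t)$ be the expected squared distance. It is proportional to the expected cost, and (\ref{e:delta}) holds by linearity of expectation. The rest of the argument applies with $r=1$.
\end{proof}

\end{document}
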